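# Learning Bands of Polyhedral Parameter Regions to a Fourth-Root Factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

From which distribution should one draw in order to describe an identified set, and how close to its boundary can the draws get? This paper studies regions cut out of the unit sphere of $\mathbb R^n$ by $m$ homogeneous linear inequalities, with parameters of interest that are ratios of Euclidean norms. The leading case is a structural vector autoregression with sign restrictions on one shock. I construct a polynomial-time sampler for which polynomially many draws locate every endpoint of the *tightest band* within a factor $O((n\ln 2m)^{1/4})$. For each integer $t\ge1$, about $(m+2n)^t$ draws per endpoint give the factor $1+6(n\ln(2m)/t)^{1/4}$. The same construction approximates the Euclidean diameter of any polytope in $\mathbb R^n$ given by $m$ inequalities within $O((n\ln 2m)^{1/4})$. For polynomial $m$, this improves on the factor $\sqrt{n/\ln n}$, which is optimal for convex bodies given by an oracle. Under the Dense versus Random conjecture, no polynomial-time procedure attains an exponent below $1/4$, even for a single impulse response. (JEL-Classification: C1, C32, C61)

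## 1 Introduction

Identified sets are often reported by simulation. The researcher draws admissible parameter values and plots the smallest and largest value of each object of interest. Montiel Olea and Nesbit (2021), henceforth MON, treat this as a learning problem. They show that for a $d$-dimensional object, $O((d+\ln(1/\delta))/\epsilon)$ draws produce, with probability $1-\delta$, a band that a fresh draw leaves with probability at most $\epsilon$.

This guarantee holds for every distribution $P$ on the set, so it cannot say which $P$ to use. Nor does it imply that the reported band is near the true one. MON point out both limitations. They bound the Hausdorff distance when $P$ has uniform marginals, and note that such a $P$ need not exist.

The choice of $P$ matters. Let $S$ be the nonnegative part of the unit sphere in $\mathbb R^n$, and let $\lambda(\theta)=n^{-1/2}\sum_i\theta_i$. The true band is $[n^{-1/2},1]$. A uniform draw has $\lambda(\theta)\le 1/2$ with probability at most $2e^{-n/100}$.[^1] Exponentially many uniform draws are thus needed to get within a factor $\sqrt n/2$ of the lower endpoint. Faster algorithms for the uniform distribution, such as those of Arias et al. (2026) and Read and Zhu (2026), do not change this count.

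Without a limit on computation, the best $P$ simply sits on the optimizers. But the exact methods of Faust (1998) and Gafarov, Meier and Montiel Olea (2018) enumerate sets of binding restrictions, of which there can be exponentially many. This paper asks how accurate a band can be when each draw must be produced in polynomial time.

**A SAMPLER WITH A GUARANTEE:** Suppose that $S$ is defined by $m$ homogeneous linear restrictions and that each coordinate of $\lambda$ is a ratio of Euclidean norms. Theorem 1 constructs a $P$ for which polynomially many draws recover all endpoints within a factor $O((n\ln 2m)^{1/4})$. It also says how the factor falls with more draws, and provides an outer band. The bounds do not depend on the volume or conditioning of $S$.

The underlying problem includes maximizing a Euclidean norm over a polytope. Brieden et al. (2001) approximate that maximum, and the diameter, within $O(\sqrt{n/\ln n})$. They prove that no polynomial-time algorithm, randomized or not, does better for convex bodies given by an oracle. For centrally symmetric systems of inequalities, Nemirovski, Roos and Terlaky (1999) obtain $O(\sqrt{\ln m})$. For general polytopes I know of no earlier exponent below $1/2$. Corollary 1 gives $1/4$.

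**LIMITS ON ANY SAMPLER:** Theorem 2 concerns one impulse response, measured in standard deviations. It is NP-hard to tell whether its band lies inside $[1-\epsilon,1]$ or contains $[\epsilon,1]$. Under the Dense versus Random conjecture, the task remains intractable when the second interval is $[n^{-1/4+\epsilon},1]$. Under that conjecture, therefore, $1/4$ is the exact exponent.

**OUTLINE:** Section 2 constructs the sampler and states its guarantees. Section 3 applies them to structural vector autoregressions (SVARs) and gives the lower bounds. Section 4 concludes. Proofs are in Appendix A.

[^1]: Here $\lambda(\theta)$ is distributed as $\|z\|_1/(\sqrt n\|z\|_2)$ with $z$ standard normal. By Gaussian concentration, the events $\|z\|_1\le0.65n$ and $\|z\|_2\ge1.3\sqrt n$ each have probability at most $e^{-n/100}$.

## 2 Theory

Write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. Let $G$ be an $m\times n$ matrix with rows $g_i'$, where $m\ge1$. Define

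$$
\mathcal C=\{\theta\in\mathbb R^n: G\theta\ge0\},\qquad S=\{\theta\in\mathcal C:\|\theta\|=1\}.
$$

An equality restriction counts as two inequalities.

**Assumption 1.** *The set $S$ is nonempty and*

$$
\lambda_j(\theta)=\|F_j\theta\|/\|H_j\theta\|,\qquad j=1,\dots,d.
$$

*The matrices $G,F_j,H_j$ are rational, each $F_j$ and $H_j$ has at most $n$ rows, and $H_j\theta\ne0$ on $S$.*

Running times are measured in the bit length of these matrices. Since $\lambda$ is invariant to scale, a draw from $S$ is represented by a nonzero rational vector in $\mathcal C$.

### 2.1 Accuracy of a band

As in MON, $[\lambda(S)]$ is the product of the intervals $[\min_S\lambda_j,\max_S\lambda_j]$. The band $[\widehat\lambda_M]$ is defined in the same way from $M$ independent draws $\theta^1,\dots,\theta^M$. I keep this reporting rule and change only the distribution of the draws.

**Definition 1** (Accuracy)**.** *The band $[\widehat\lambda_M]$ is $\rho$-accurate if, for every $j$,*

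$$
\max_{i\le M}\lambda_j(\theta^i)\ge\rho^{-1}\max_S\lambda_j
\qquad\text{and}\qquad
\min_{i\le M}\lambda_j(\theta^i)\le\rho\min_S\lambda_j .
$$

When the endpoints are positive, this says that the sup-norm Hausdorff distance between the two bands, on a logarithmic scale, is at most $\ln\rho$. Unlike misclassification error, the criterion does not involve $P$.

### 2.2 Learning one endpoint

Fix rational matrices $F$ with $r$ rows and $H$ with $s$ rows, such that $H\theta\neq0$ on $S$. Put $J=m+2s$ and

$$
K=\{\theta\in\mathcal C:\|H\theta\|\le1\},\qquad
R=\max_{\theta\in K}\|F\theta\|=\max_{\theta\in S}\frac{\|F\theta\|}{\|H\theta\|}.
$$

The set $K$ is compact and convex. The construction rests on a pair of dual convex programs. One produces a family of admissible points. The other encloses the image $FK$ in a polytope with few vertices.

**Lemma 1.** *In polynomial time one can compute rational $y\in\mathbb R^n$, $Z\in\mathbb R^{n\times r}$, $\beta\ge0$, and vectors $a_1,\dots,a_J$ in the unit ball of $\mathbb R^r$, such that*

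*(a) $\|Z'g_i\|\le g_i'y$ for all $i$, $\ \|Hy\|\le1$, and $\|HZ\|_F\le1$;*

*(b) $FK\subseteq\beta\,\mathrm{conv}\{0,a_1,\dots,a_J\}$;*

*(c) $\beta\le2\,\mathrm{tr}(FZ)$.*

*Proof.* See Appendix A.1. □

Each program suggests a way to draw.

**Definition 2** (Two kinds of draws)**.** *Fix an integer $t\ge1$.*

*A* sign draw *takes $\omega$ uniform on $\{-1,1\}^r$ and returns*

$$
\theta=Ty+Z\omega,\qquad T=\max_{i:\,g_i'y>0}\frac{|g_i'Z\omega|}{g_i'y}.
$$

*A* direction draw *takes $i_1,\dots,i_t$ independent and uniform on $\{1,\dots,J\}$, sets $u=a_{i_1}+\dots+a_{i_t}$, and returns a solution of*

$$
\max_{\theta\in\mathcal C}\ 2u'F\theta-\|H\theta\|^2. \tag{1}
$$

*If either rule returns zero, a fixed point of $S$ is used instead.*

Maxima over empty sets are zero throughout. Both rules always return admissible points, so no draw is rejected. Problem (1) is a convex quadratic program and can be solved exactly in polynomial time (Kozlov, Tarasov and Khachiyan (1979)).

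Let $h(u)=\max_{\theta\in K}u'F\theta$. Let $L_t$ be the largest value of $h(u)/\|u\|$ over the nonzero sums $u$ that a direction draw can use.

**Proposition 1.** *A direction draw has $\|F\theta\|/\|H\theta\|\ge L_t$ with probability at least $J^{-t}$. A sign draw has*

$$
\frac{\|F\theta\|}{\|H\theta\|}\ge\frac{\beta}{34\sqrt{r\ln 2m}} \tag{2}
$$

*with probability at least $1/48$. Moreover,*

$$
R^2\le L_t^2+L_t\,\beta/\sqrt t. \tag{3}
$$

*Proof.* See Appendix A.2. □

The two kinds of draws fail in opposite circumstances. When $\beta$ is large, sign draws do well by (2). When $\beta$ is small, (3) forces $L_t$ to be large, so direction draws do well. For $t=1$ the two guarantees are of order $\beta/\sqrt{r\ln 2m}$ and $R^2/\beta$. Their product does not involve $\beta$, and this gives the fourth root.[^2]

[^2]: The ingredients have precedents. Condition (a) is a linear decision rule as in Ben-Tal et al. (2004), and (b) is a containment certificate of the kind studied by Sadraddini and Tedrake (2019). Rounding with random signs follows Nemirovski, Roos and Terlaky (1999). Summing $t$ random vertices is Maurey's empirical method (Pisier (1981)), which Brandão and Harrow (2015) use to estimate operator norms. For sections of the standard simplex with $F=I$, the analogue of (3) is the familiar bound $\|x\|_2^2\le\|x\|_1\|x\|_\infty$. Barak, Kelner and Steurer (2014) also balance several rounding rules, in their search for sparse vectors in a subspace.

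### 2.3 Learning $[\lambda(S)]$

The upper endpoint of $\lambda_j$ is the problem of Section 2.2 with $(F,H)=(F_j,H_j)$. For the lower endpoint, linear programming decides whether some $\theta\in S$ has $F_j\theta=0$. If so, the endpoint is zero, and both kinds of draws are defined to return that point. Otherwise the endpoint is $1/R$ for $(F,H)=(H_j,F_j)$.

Let $P_t$ be the distribution that picks one of the $2d$ endpoints uniformly, and then makes a sign draw or a direction draw for it with equal probability. Define

$$
\rho_t=1+6\left(\frac{n\ln 2m}{t}\right)^{1/4}.
$$

**Theorem 1.** *Let Assumption 1 hold, and let $t\ge1$ and $0<\delta<1$.*

*(i) $P_t(S)=1$, and a draw from $P_t$ takes time polynomial in $t$ and the input length.*

*(ii) With probability at least $1-\delta$, the band $[\widehat\lambda_M]$ formed from draws of $P_t$ is $\rho_t$-accurate, provided*

$$
M\ge4d\,\max\{48,(m+2n)^t\}\,\ln(4d/\delta).
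$$

*(iii) A deterministic algorithm, running in time $(m+2n)^t$ times a polynomial, returns a band that contains $[\lambda(S)]$ and whose endpoints are within a factor $\rho_t$ of the true ones.*

*Proof.* See Appendix A.3. □

With $t=1$, everything is polynomial. More generally, for a target accuracy $\rho\ge2$, the logarithm of the number of draws is of order $1+n/\rho^4$, up to logarithmic factors. Searching over a net of all directions gives $1+n/\rho^2$ instead.

Polytopes arise as identified sets in models with finitely many linear moment inequalities. For these, the accuracy depends on the dimension of the reported object and not on that of the underlying parameter.

**Corollary 1** (Polytopes)**.** *Let $\Theta=\{x\in\mathbb R^p:Ax\le b\}$ be a nonempty bounded polytope given by $m$ rational inequalities, and let $\Lambda$ be a rational $d\times p$ matrix. Both $\max_{x\in\Theta}\|\Lambda x\|$ and the Euclidean diameter of $\Lambda\Theta$ can be approximated deterministically within the factor*

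$$
1+6\big(d\ln(4m+2)/t\big)^{1/4},
$$

*in time $(2m+3)^t$ times a polynomial.*

*Proof.* See Appendix A.3. □

The oracle lower bound of Brieden et al. (2001) does not apply, because Lemma 1 uses the inequalities themselves.

## 3 Applications to SVARs

Consider an $n$-variable SVAR with lag matrices $A_1,\dots,A_p$ and innovation variance $\Sigma=B_0B_0'$. The $A_l$ and the invertible matrix $B_0$ are given and rational. The moving-average coefficients are

$$
C_0=I,\qquad C_k=\sum_{l=1}^{\min\{k,p\}}C_{k-l}A_l .
$$

A structural shock is a unit vector $\theta$, and the response of variable $i$ at horizon $k$ is $e_i'C_kB_0\theta$. Sign, zero and ranking restrictions on this one shock take the form $G\theta\ge0$. Assume that they can be satisfied.

### 3.1 Bands for impulse responses and variance shares

Write an impulse response as $c'\theta$. If its maximum over $S$ is positive, it is attained at the normalized projection of $c$ on $\mathcal C$. This projection solves a convex quadratic program. The same holds for a negative minimum, with $-c$ in place of $c$. These points can be added to the sample.

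The remaining case occurs when the response has the same weak sign throughout $S$. The endpoint nearer zero then has absolute value

$$
\min_{\theta\in S}\ |c'\theta|/\|\theta\|.
$$

It measures the smallest effect compatible with the restrictions, and it is covered by Assumption 1.

The share of the shock in a forecast error variance is $\|F\theta\|^2/\|F\|_F^2$, where $F$ stacks the rows $e_i'C_kB_0$ over the forecast horizon. Its maximum is the object studied by Faust (1998). Up to a known constant, its square root is also covered by Assumption 1.[^3]

Theorem 1 thus delivers each impulse response endpoint either exactly or within the factor $\rho_t$. It delivers each variance share endpoint within $\rho_t^2$.

[^3]: If $F$ has more than $n$ rows, factor $F'F=U'DU$ with $U$ rational and $D$ diagonal, and round the square roots of $D$. This gives a matrix with $n$ rows and changes all ratios by an arbitrarily small relative amount. The slack in (7) below absorbs the change.

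### 3.2 The exponent 1/4

The sharp lower bound relies on a conjecture that goes back to Bhaskara et al. (2010); see Chlamtáč, Dinitz and Makarychev (2017). I use only the following case.

**Conjecture** (Dense versus Random)**.** *Fix $0<\alpha'<\alpha<1/2$ and let $k=\lfloor\sqrt N\rfloor$. No randomized polynomial-time test does both of the following with probability $1-o(1)$:*

- *accept each $N$-vertex graph that has a $k$-vertex subgraph of average degree at least $k^{\alpha'}$;*
- *reject the Erdős–Rényi graph with edge probability $N^{\alpha-1}$.*

**Theorem 2** (Impossibility of more accurate bands)**.** *Fix $0<\epsilon<1/4$. Consider stable $n$-variable SVARs with seven lags, $\Sigma=I$, and at most $7n$ sign restrictions on one shock. Let $\lambda(\theta)=\theta_1$ be the impact response of the first variable.*

*(a) It is NP-hard to distinguish $[\lambda(S)]\subseteq[1-\epsilon,1]$ from $[\lambda(S)]\supseteq[\epsilon,1]$.*

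*(b) Under the Dense versus Random conjecture, no randomized polynomial-time algorithm distinguishes, with success probability $2/3$,*

$$
[\lambda(S)]\subseteq[1-\epsilon,1]\qquad\text{from}\qquad[\lambda(S)]\supseteq[n^{-1/4+\epsilon},1].
$$

*Both statements hold on instances where $\theta_1>0$ throughout $S$.*

*Proof.* See Appendix A.4. □

Part (a) adapts to SVARs the approach of Bellare and Rogaway (1995) and Brieden (2002). It bears on MON's question about Hausdorff distance. Any admissible draw with $\theta_1<1-\epsilon$ separates the two cases. Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, polynomially many draws from a polynomial-time sampler cannot guarantee a Hausdorff error below $1-2\epsilon$, although the band lies in $[0,1]$.

Part (b) matches Theorem 1. On these instances the polynomial-time factor is $O((n\ln n)^{1/4})$, and the conjecture excludes $n^{1/4-\epsilon}$ for every $\epsilon>0$.

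## 4 Conclusion

For regions defined by homogeneous linear restrictions and parameters that are ratios of norms, the sampling distribution can be chosen so that the usual band has a geometric guarantee. Polynomially many draws give a factor of order $(n\ln 2m)^{1/4}$, and the exponent is optimal under the Dense versus Random conjecture.

The results concern worst-case growth with the dimension. The constants are not optimized, and exact enumeration remains preferable in small models. The guarantee treats the reduced form as given, and it does not cover restrictions on several mutually orthogonal shocks.

## A Appendix A

### A.1 Proof of Lemma 1

By linear programming, find a rational basis of the linear span of $\mathcal C$, and work in those coordinates. Set aside the rows of $G$ that vanish on the span. They satisfy (a) automatically, and their $a_i$ is set to zero. There is now a rational $y_0$ with $\|Hy_0\|\le1/2$ and $g_i'y_0>0$ for every remaining row. If $F$ vanishes on the span, take all outputs to be zero. Assume that it does not.

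**TWO DUAL PROGRAMS:** Let $\mathcal D$ be the affine space of tuples $(f,E)$, with $f_i\in\mathbb R^r$ and $E\in\mathbb R^{r\times s}$, such that

$$
F=\sum_if_ig_i'+EH. \tag{4}
$$

It is nonempty, because $G\theta=0$ and $H\theta=0$ together force $\theta=0$. Define

$$
\Phi(f,E)=\max_{y\in K}\ \sum_i\|f_i\|\,g_i'y+\|E\|_F .
$$

The maximand is convex in $(f,E)$, since $g_i'y\ge0$, and it is affine in $y$. As $K$ is compact and convex, the minimax theorem allows the infimum over $\mathcal D$ and the maximum over $K$ to be exchanged.

Fix $y\in K$ and attach a multiplier $Z$ to (4). The Lagrangian is

$$
\mathrm{tr}(FZ)+\sum_i\big(\|f_i\|\,g_i'y-f_i'Z'g_i\big)+\big(\|E\|_F-\mathrm{tr}(EHZ)\big).
$$

Its infimum over $(f,E)$ equals $\mathrm{tr}(FZ)$ if $\|Z'g_i\|\le g_i'y$ for all $i$ and $\|HZ\|_F\le1$. Otherwise it is $-\infty$. Strong duality holds, because the objective is finite and convex and the constraints are affine and feasible. Hence

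$$
b^*:=\inf_{\mathcal D}\Phi=\max\{\mathrm{tr}(FZ):(y,Z)\text{ satisfies (a)}\}. \tag{5}
$$

**THE ENCLOSING POLYTOPE:** Take any $(f,E)\in\mathcal D$, and let $E_1,\dots,E_s$ be the columns of $E$. For $\theta\in K$, equation (4) gives

$$
F\theta=\sum_i(g_i'\theta)f_i+\sum_l(H\theta)_lE_l .
$$

This is a nonnegative combination of the vectors $f_i/\|f_i\|$ and $\pm E_l/\|E_l\|$, where zero vectors are left as zero. By Cauchy–Schwarz, its total weight is

$$
\sum_i\|f_i\|\,g_i'\theta+\sum_l\|E_l\|\,|(H\theta)_l|\le\Phi(f,E). \tag{6}
$$

In particular $b^*\ge R$.

To keep the output rational, let $a_1,\dots,a_J$ be these vectors with each denominator rounded up by a factor of at most $1.1$. Then (b) holds for every $\beta\ge1.1\,\Phi(f,E)$.

**COMPUTATION:** Call a positive number *moderate* if the absolute value of its logarithm is polynomial in the input length.

The set $K$ lies in the bounded rational polyhedron $\{\theta\in\mathcal C:\|H\theta\|_\infty\le1\}$, and hence in a ball of moderate radius. It also contains a ball of moderate radius around $y_0$. Therefore $R$, and with it $b^*$, has a moderate lower bound.

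If $(y,Z)$ satisfies (a), then $y\in K$, and $(y\pm z)/2\in K$ for every column $z$ of $Z$. So the feasible set in (5) lies in a ball of moderate radius. It contains such a ball around $(y_0,0)$.

The function $\Phi$ is convex and has a moderate Lipschitz constant. It can be evaluated to any precision by convex programming. It dominates $\sum_i\|f_i\|g_i'y_0+\|E\|_F$, so its minimizers on $\mathcal D$ lie in a ball of moderate radius.

The ellipsoid method (Grötschel, Lovász and Schrijver (1988), Chapter 4) therefore solves both sides of (5) in polynomial time, to within a factor $1.1$. The solutions can be made exactly feasible: parametrize $\mathcal D$ rationally, and move $(y,Z)$ slightly toward $(y_0,0)$. Choose a rational $\beta$ between $1.1\,\Phi(f,E)$ and $1.2\,\Phi(f,E)$. Then

$$
\beta\le1.2\cdot1.1^2\,\mathrm{tr}(FZ)\le2\,\mathrm{tr}(FZ).\qquad\square
$$

### A.2 Proof of Proposition 1

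If $R=0$, then $\beta=L_t=0$ and there is nothing to prove. Assume $R>0$.

**DIRECTION DRAWS:** Maximizing (1) along each ray shows that its value is $h(u)^2$. If $h(u)>0$, every solution satisfies $u'F\theta/\|H\theta\|=h(u)$, and so $\|F\theta\|/\|H\theta\|\ge h(u)/\|u\|$. A tuple of indices attaining $L_t$ is selected with probability at least $J^{-t}$.

**SIGN DRAWS:** By (a), $g_i'y=0$ implies $Z'g_i=0$. The definition of $T$ then gives $g_i'(Ty+Z\omega)\ge0$ for all $i$, so the draw lies in $\mathcal C$.

The variable $Y=\|FZ\omega\|^2$ has $\mathbb EY=\|FZ\|_F^2$ and $\mathbb EY^2\le3(\mathbb EY)^2$. The Paley–Zygmund, Hoeffding and Markov inequalities give, respectively,

$$
\Pr\Big(Y\ge\tfrac12\|FZ\|_F^2\Big)\ge\tfrac1{12},\qquad
\Pr\big(T^2>2\ln(96m)\big)\le\tfrac1{48},\qquad
\Pr\big(\|HZ\omega\|^2>48\big)\le\tfrac1{48}.
$$

The last two bounds use (a). So with probability at least $1/24$, the first event occurs and the other two do not.

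This joint event and the value of $T$ are unchanged when $\omega$ is replaced by $-\omega$. For at least one of the two signs, $\|F(Ty+Z\omega)\|\ge\|FZ\omega\|$. Thus, with probability at least $1/48$,

$$
\|F\theta\|\ge\frac{\|FZ\|_F}{\sqrt2}\ge\frac{\mathrm{tr}(FZ)}{\sqrt{2r}}\ge\frac{\beta}{2\sqrt{2r}}
$$

and

$$
\|H\theta\|\le\sqrt{2\ln(96m)}+\sqrt{48}\le12\sqrt{\ln2m}.
$$

Since $24\sqrt2<34$, this proves (2).

**THE UPPER BOUND:** Take $x\in FK$ with $\|x\|=R$. By (b), $x=\gamma\,\mathbb Ea$ for some $0<\gamma\le\beta$ and some random vector $a$ with values in $\{a_1,\dots,a_J\}$. Let $u$ be the sum of $t$ independent copies of $a$. Then

$$
\mathbb E\,u'x=tR^2/\gamma,\qquad \mathbb E\|u\|^2\le t+t^2R^2/\gamma^2 .
$$

Every realization satisfies $u'x\le h(u)\le L_t\|u\|$. Taking expectations, squaring and applying Jensen's inequality gives

$$
R^4\le L_t^2R^2+L_t^2\beta^2/t .
$$

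For nonnegative numbers, $w^2\le vw+z^2$ implies $w\le v+z$. This proves (3). □

### A.3 Proofs of Theorem 1 and Corollary 1

Consider one endpoint problem with $R>0$, and put

$$
\underline R=\max\Big\{L_t,\ \frac{\beta}{34\sqrt{r\ln2m}}\Big\},\qquad
\overline R=\big(L_t^2+L_t\beta/\sqrt t\big)^{1/2}.
$$

Proposition 1 gives $\underline R\le R\le\overline R$, and

$$
\overline R\le\underline R\,\Big(1+34\sqrt{r\ln(2m)/t}\Big)^{1/2}<\underline R\,\Big(1+6\big(r\ln(2m)/t\big)^{1/4}\Big). \tag{7}
$$

Endpoints equal to zero are detected by linear programming and attained exactly.

*Theorem 1.* Here $r\le n$ and $J\le m+2n$. Part (i) follows from Lemma 1 and Definition 2.

For (ii), inequality (7) shows that it suffices for the sample to contain, for each endpoint, one draw of each kind that meets its bound in Proposition 1. These are $4d$ requirements. A draw from $P_t$ meets any given one with probability at least

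$$
\pi=\big(4d\max\{48,(m+2n)^t\}\big)^{-1}.
$$

Some requirement is missed with probability at most $4de^{-M\pi}\le\delta$.

For (iii), compute $L_t^2$ by solving (1) for all $J^t$ tuples. Report $\overline R$ for an upper endpoint and $1/\overline R$ for a lower endpoint. The slack in (7) allows outward rounding. □

*Corollary 1.* For the diameter, let $\theta=(\theta_0,x,\tilde x)$ and impose the $2m+1$ restrictions

$$
Ax\le\theta_0b,\qquad A\tilde x\le\theta_0b,\qquad\theta_0\ge0.
$$

Set $F\theta=\Lambda(x-\tilde x)$ and $H\theta=\theta_0$. Because $\Theta$ is nonempty and bounded, $\theta_0>0$ at every nonzero point of this cone. Then $R$ is the diameter, $r=d$ and $J=2m+3$. Compute $\overline R$ as above and apply (7). For the maximum norm, omit $\tilde x$. □

### A.4 Proof of Theorem 2

**FROM CONES TO SVARs:** Let $G$ be rational with at most $7n$ rows. Distribute the rows of a small positive multiple of $G$ among $C_1,\dots,C_7$, and fill the rest with zeros. Choose the multiple so that each $C_k$ has operator norm at most $1/100$. Define

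$$
A_k=C_k-\sum_{l<k}C_{k-l}A_l,\qquad k=1,\dots,7.
$$

By induction each $A_k$ has norm at most $1/50$. These norms sum to less than one, so the VAR is stable. With $B_0=I$, the inequalities $G\theta\ge0$ are sign restrictions at horizons one to seven.

It therefore suffices to construct cones. In both constructions below, $e_1\in\mathcal C$, and $\theta_1>0$ at every nonzero point of $\mathcal C$. The upper endpoint of the band is thus one, and the lower endpoint is the minimum of $\theta_1/\|\theta\|$.

#### Proof of part (a)

A label cover instance is a bipartite graph with edge set $\mathcal E$, a finite set of labels, and a map $\pi_e$ from labels to labels for each edge $e=(u,v)$. A labeling satisfies $e$ if $\pi_e$ sends the label of $u$ to that of $v$. For every $\eta>0$, it is NP-hard to distinguish instances where all edges can be satisfied from those where at most a fraction $\eta$ can (Arora et al. (1998); Raz (1998)).

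Take $\eta=\epsilon^3/4$, and a rational $B>0$ with $\epsilon^{-2}\le2|\mathcal E|B^2\le4\epsilon^{-2}$. Let $\theta=(\theta_1,x)$, where $x$ consists of two nonnegative vectors $x_{e,u}$ and $x_{e,v}$ for each edge, indexed by labels. Impose the following:

- vectors belonging to the same vertex are equal;
- $x_{e,v}$ is the image of the measure $x_{e,u}$ under $\pi_e$;
- all the vectors have a common sum $\sigma$, and $\sigma\le B\theta_1$.

Together with nonnegativity, this takes at most $7n$ inequalities.

If a labeling satisfies every edge, place mass $B$ on its labels and set $\theta_1=1$. Then $\|x\|^2=2|\mathcal E|B^2\ge\epsilon^{-2}$, so the lower endpoint is at most $\epsilon$.

Suppose instead that no labeling satisfies more than a fraction $\eta$ of the edges. Take an admissible point with $\sigma>0$, and label the vertices independently according to their vectors divided by $\sigma$. Edge $e$ is satisfied with probability $\|x_{e,v}\|^2/\sigma^2$. Hence $\sum_e\|x_{e,v}\|^2\le\eta|\mathcal E|\sigma^2$. Merging nonnegative masses cannot lower their Euclidean norm, so $\|x_{e,u}\|\le\|x_{e,v}\|$. It follows that

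$$
\|x\|^2\le2\eta|\mathcal E|B^2\theta_1^2\le\epsilon\,\theta_1^2 .
$$

This also holds when $\sigma=0$. The lower endpoint is therefore at least $(1+\epsilon)^{-1/2}\ge1-\epsilon$. □

#### Proof of part (b)

Fix a rational $0<\alpha\le\epsilon/4$, and let $N$ be large. Put

$$
\alpha'=\alpha(1-\alpha),\qquad k=\lfloor\sqrt N\rfloor,\qquad \Delta=2N^\alpha,\qquad D=\lfloor k^{\alpha'}/2\rfloor\ge N^{\alpha'/2}/4 .
$$

Call an $N$-vertex graph *sparse* if its degrees are at most $\Delta$, and every set of $w\le N^{1-\alpha}$ vertices spans at most $3w\ln N$ edges.

The Erdős–Rényi graph with edge probability $N^{\alpha-1}$ is sparse with probability $1-o(1)$. The degree bound follows from Chernoff's inequality. The number of edges in a given set of $w\le N^{1-\alpha}$ vertices is binomial with mean at most $w/2$. It exceeds $3w\ln N$ with probability at most $(e/(6\ln N))^{3w\ln N}\le N^{-3w}$, and there are at most $N^w$ such sets.

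The next lemma shows that in a sparse graph, weights that are supported by their neighbors must be spread out. Write $j\sim i$ for adjacency.

**Lemma 2.** *Let the graph be sparse and $N$ large. Suppose $x\ge0$, $\sum_ix_i=1$, and*

$$
\sum_{j\sim i}\min\{x_i,x_j\}\ge Dx_i\qquad\text{for all }i. \tag{8}
$$

*Then $\|x\|^2\le N^{4\alpha-1}$.*

*Proof.* For $z>0$, let $V(z)=\{i:x_i\ge z\}$ and $v(z)=|V(z)|$, so that $zv(z)\le1$. Put $\kappa=2-2\alpha$. Let $z_*$ maximize $z^\kappa v(z)$, and call the maximum $W$. Then

$$
v(\tau z_*)\le\tau^{-\kappa}v(z_*)\qquad\text{for }0<\tau\le1. \tag{9}
$$

For $i\in V(z_*)$, condition (8) gives

$$
D\le\sum_{j\sim i}\min\{1,x_j/z_*\}=\int_0^1\#\{j\sim i:j\in V(\tau z_*)\}\,d\tau .
$$

Let $e(\tau)$ count the ordered adjacent pairs in $V(z_*)\times V(\tau z_*)$. Summing over $i$ yields $Dv(z_*)\le\int_0^1e(\tau)\,d\tau$.

Put $\tau_0=D/(2\Delta)$, and note that $1/\tau_0\le16N^{\alpha(1+\alpha)/2}$. Since $e(\tau)\le\Delta v(z_*)$, the interval $[0,\tau_0]$ contributes at most $Dv(z_*)/2$. Hence

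$$
\tfrac12Dv(z_*)\le\int_{\tau_0}^1e(\tau)\,d\tau. \tag{10}
$$

Suppose that $v(\tau_0z_*)\le N^{1-\alpha}$. Because $V(z_*)\subseteq V(\tau z_*)$, sparsity gives $e(\tau)\le6v(\tau z_*)\ln N$ for $\tau\ge\tau_0$. Then (9) and (10) imply

$$
\tfrac18N^{\alpha(1-\alpha)/2}\le\frac D2\le12\,\tau_0^{-(1-2\alpha)}\ln N\le192\,N^{\alpha(1-\alpha-2\alpha^2)/2}\ln N .
$$

This fails for large $N$.

Therefore $v(\tau_0z_*)>N^{1-\alpha}$. Since $zv(z)\le1$, we get $z_*\le N^{\alpha-1}/\tau_0\le N^{2\alpha-1}$, and then

$$
W\le z_*^{\kappa-1}\le N^{-(1-2\alpha)^2}.
$$

Finally, for large $N$,

$$
\|x\|^2=\int_0^12z\,v(z)\,dz\le\frac{2W}{2-\kappa}=\frac W\alpha\le N^{4\alpha-1}.\qquad\square
$$

**THE CONE:** Take a graph with edge set $\mathcal E$ and degrees at most $\Delta$. Let $B=\lfloor N^{1/2-3\alpha}\rfloor$ and $\theta=(\theta_1,x,y)\in\mathbb R\times\mathbb R^N\times\mathbb R^{\mathcal E}$. For every vertex $i$ and every edge $e=\{i,j\}$, impose

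$$
x_i\ge0,\qquad 0\le y_e\le\min\{x_i,x_j\},\qquad\sum_{e\ni i}y_e\ge Dx_i,\qquad\sum_ix_i\le B\theta_1 .
$$

The dimension is $n=1+N+|\mathcal E|\le2N^{1+\alpha}$, and there are at most $3n$ linear inequalities.

**SPARSE GRAPHS:** Every admissible $x$ satisfies (8). Also $\|y\|^2\le(\Delta/2)\|x\|^2=N^\alpha\|x\|^2$. By Lemma 2 and homogeneity,

$$
\|x\|^2+\|y\|^2\le2N^{5\alpha-1}B^2\theta_1^2\le2N^{-\alpha}\theta_1^2 .
$$

So $[\lambda(S)]\subseteq[1-\epsilon,1]$ for large $N$.

**GRAPHS WITH A DENSE SUBGRAPH:** Suppose some $k$-vertex subgraph has average degree at least $k^{\alpha'}$. Repeatedly deleting vertices of degree below $k^{\alpha'}/2$ leaves a nonempty subgraph with $k_0\le k$ vertices and minimum degree at least $D$. Set $\theta_1=1$. Let $x$ and $y$ equal $B/k_0$ on its vertices and edges, and zero elsewhere.

This point is admissible, and $\|x\|=B/\sqrt{k_0}\ge BN^{-1/4}$. For large $N$, the lower endpoint is therefore at most

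$$
N^{1/4}/B\le2N^{-1/4+3\alpha}\le n^{-1/4+4\alpha}\le n^{-1/4+\epsilon}.
$$

**THE TEST:** Suppose an algorithm as in part (b) exists. By repetition, its error probability can be made $o(1)$. Given a graph, accept if some degree exceeds $\Delta$. Otherwise build the SVAR above, and accept when the algorithm reports the wide band.

With probability $1-o(1)$, this test accepts each graph with a dense subgraph and rejects the Erdős–Rényi graph. That contradicts the conjecture. □
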